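# A Short Proof of the Complexity Bound for Solving Single-Indicator Dynamic Programs and Detecting Minimal Forecast Horizons

Claude

*Autonomous unpublished manuscript*

In many dynamic programs, the choice between two predecessors of a future stage depends on that stage through a single real indicator. Assume that this indicator is unrestricted, and that the cost differences are continuous in it and change sign at most $R$ times, with $R$ fixed. Federgruen and Tzur (1995) showed that a forward algorithm then solves an $n$-stage problem, and detects its minimal forecast horizon, with $O(n^2)$ root computations and $O(n^2\log^* n)$ other operations; for $R=2$ the factor $\log^* n$ disappears. Their analysis invokes a theorem of Szemerédi on Davenport-Schinzel sequences. In this paper we give a self-contained proof for the same algorithm. Its main component is a direct counting proof of Szemerédi's bound, which needs no recurrence and no induction on $R$.

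(*Minimal Forecast Horizons; Forward Algorithms; Davenport-Schinzel Sequences*)

## 1. Introduction

A planner who solves a dynamic program stage by stage would like to know when enough of the future has been seen to fix the first decision. Federgruen and Tzur (1995) answer this question for programs with a single indicator of the future. Their algorithm, GENERAL, maintains a list of the best predecessor for each possible value of the indicator. The list determines both the shortest paths and the forecast horizons.

In this paper we reprove their main result, the correctness and complexity of GENERAL (Theorem 2), together with their characterization of forecast horizons (Theorem 1). We keep the assumptions of their complexity analysis: the difference functions are continuous and have at most $R$ roots, and future indicator values are unrestricted. All constants may depend on $R$.

The difficulty lies in the length of the list, in which a node may occur many times. Federgruen and Tzur observe that the list is a Davenport-Schinzel sequence and quote the $O(n\log^* n)$ bound of Szemerédi (1974). As described by Klazar (2002), his proof rests on a Ramsey-type decomposition lemma. Sharper bounds are due to Hart and Sharir (1986), Sharir (1987), Agarwal et al. (1989), Nivasch (2010) and Pettie (2015). The simplest earlier proofs known to us for general $R$ are the two given by Nivasch. Both pass to sequences divided into blocks, by induction on $R$. They then derive recurrences by separating local, first, middle and last occurrences, and solve them by nested inductions along the inverse Ackermann hierarchy.

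We replace this machinery by one count. Occurrences of a node are collected in groups of constant size, each group is identified by $R$ places at which the list is cut, and a pigeonhole argument shows that few choices of cuts are needed. The bound is not new, and we do not recover the sharper estimates; the contribution is the proof.

We describe the algorithm in §2.1 and the forecast horizon test in §2.2. The arguments there are essentially those of Federgruen and Tzur. The new argument, and the ideas it borrows, are in §2.3. The Appendix treats degenerate ties. We do not revisit the lot-sizing applications or the faster variant of the algorithm for $R=1$.

## 2. Dynamic Programs Governed by a Single Indicator

Consider nodes $0,1,2,\ldots$, of which those up to $n$ are to be processed, and the recursion

$$F(0)=0,\qquad F(t)=\min_{k<t}F(k,t),\qquad F(k,t)=E(k)+c(k,t).\tag{1}$$

The quantity $E(k)$ is known on reaching node $k$, and the arc cost $c(k,t)$ on reaching node $t$. The ordinary shortest path problem has $E=F$. (If $k=t$ is also admitted in (1), computing $F(t)$ takes one more comparison.) The program has a *single indicator* $X$ if

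$$F(k,t)-F(l,t)=\delta_{k,l}(X(t)),\qquad k<l<t,\tag{2}$$

where the *difference function* $\delta_{k,l}$ is known on reaching $l$, and the real number $X(t)$ on reaching $t$. We make two assumptions.

CONDITION (C). Each $\delta_{k,l}$ is continuous and changes sign at most $R$ times, for a fixed integer $R\ge1$. It may vanish identically.

CONDITION (U). Whatever has been observed up to node $j$, the indicator $X(j+1)$ may take any real value.

By (2) and (U), $\delta_{0,k}+\delta_{k,l}=\delta_{0,l}$. Hence $\delta_{k,l}=f_k-f_l$, where $f_0=0$ and $f_l=-\delta_{0,l}$. The optimal predecessors of $t$ are thus the nodes $k<t$ that minimize $f_k(X(t))$.

A *root* is a point of sign change. If the sign changes across an interval of zeros, we take its right endpoint as the root. The roots of $\delta_{k,l}$ divide the line into intervals on which it is alternately nonnegative and nonpositive; each root is assigned to the interval on its right. We say that $l$ *beats* $k$ on the nonnegative intervals, and that $k$ beats $l$ on the others. If $\delta_{k,l}\equiv0$, the smaller index wins everywhere.

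At each $x$, this relation is a total order in which a node with a smaller value $f_k(x)$ comes first. When no difference function vanishes on an interval, it is simply the order of the values $f_k(y)$ at a point $y$ without ties just to the right of $x$. The Appendix verifies the general case.

### 2.1. The List-based Method

Let $w_j(x)$ be the best of the nodes $0,\ldots,j$ at $x$. Then $w_0\equiv0$ and

$$w_j(x)=\text{the winner at $x$ between $w_{j-1}(x)$ and $j$}.\tag{3}$$

Thus $w_j$ is a step function. Let $\Omega(j)$ be the list of its values, from left to right, on its maximal intervals of constancy. Each entry is stored with its interval.

**Algorithm GENERAL.** Start with $F(0)=0$ and $\Omega(0)=(0)$. For $j=1,\ldots,n$:

*Step 1.* Look up $l(j):=w_{j-1}(X(j))$ in $\Omega(j-1)$, and set $F(j):=F(l(j),j)$.

*Step 2.* For each distinct node $i$ in $\Omega(j-1)$, compute and store the roots of $\delta_{i,j}$ and its initial sign.

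*Step 3.* Scan $\Omega(j-1)$. Divide the interval of each entry $i$ at the roots of $\delta_{i,j}$, and give each piece to the winner between $i$ and $j$. Merge neighboring pieces that have the same node. By (3), the result is $\Omega(j)$.

The original statement of the algorithm also has a shortcut, which copies the tail of the list once $j$ is known to lose there. It saves comparisons without changing the list, and we omit it.

### 2.2. Testing for Minimal Forecast Horizons

The *optimal path* to $t$ is the chain $t,l(t),l(l(t)),\ldots,0$, read backwards. Ties are therefore resolved as in the algorithm. (Federgruen and Tzur assume that optimal predecessors are unique, in which case this convention is immaterial.) Let $q(t)$ be the first node after $0$ on this path, with $q(0)=0$. Thus $q(t)=t$ if $l(t)=0$, and $q(t)=q(l(t))$ otherwise.

Node $j$ is a *forecast horizon*, with *planning horizon* $p\in\{1,\ldots,j\}$, if the optimal path to every $t>j$ passes through $p$, whatever the data after node $j$. The least such $j$ is the *minimal* forecast horizon.

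THEOREM 1. *Assume (C) and (U). Node $j$ is a forecast horizon if and only if $q$ has the same positive value $q^*$ at all nodes of $\Omega(j)$. In that case $q^*$ is a planning horizon.*

PROOF. Suppose the condition holds, and let $t>j$. Let $s$ be the first node beyond $j$ on the optimal path to $t$. Its predecessor $i=w_{s-1}(X(s))$ is at most $j$, so $i=w_j(X(s))$ by (3). Hence $i\in\Omega(j)$, and the path passes through $q(i)=q^*$.

Conversely, let $j$ have planning horizon $p$, and let $i\in\Omega(j)$. By (U), $X(j+1)$ may lie in an interval of $i$, and then $l(j+1)=i$. Therefore $p$ lies on the optimal path to $i$, and $q(i)=q(p)>0$. □

The test takes one pass over $\Omega(j)$, and its first success identifies the minimal forecast horizon. GENERAL with a test of this condition in each iteration is called GENFOR.

REMARK 1. Suppose instead of (U) that, at node $j$, all future indicators are known to lie in some set, every value of which is possible for $X(j+1)$. The same proof applies, with $w_j$ defined by (3), if entries whose intervals miss that set are disregarded.

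### 2.3. Analysis of the Complexity

The work in an iteration is governed by the length of the list. We use only the following property of the list.

DEFINITION 1. A string is an *$R$-string* if adjacent entries differ and, for any two symbols, deleting all other symbols leaves a string that switches between the two at most $R$ times.

These are the sequences of order $R$ of Davenport and Schinzel (1965).

LEMMA 1. *Under (C) and (U), $\Omega(j)$ is an $R$-string on at most $j+1$ symbols.*

PROOF. Adjacent entries differ by construction. Node $a$ beats $b$ on every interval of $a$, and $b$ beats $a$ on every interval of $b$. Each switch between them therefore requires its own root of their difference function. □

The next two estimates are classical.

LEMMA 2. *Let an $R$-string have length $N$ and $m$ distinct symbols.*

(a) $N\le Rm^2$.

(b) *If $R\le2$, then $N\le2m-1$.*

PROOF. (a) Any two symbols are adjacent at most $R$ times, so $N-1\le R\binom m2$.

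(b) In each of the $N-1$ adjacent pairs $ab$, either $a$ makes its last appearance or $b$ makes its first. Otherwise $b\cdots ab\cdots a$ gives three switches. There are at most $m-1$ pairs of each kind. □

For general $R$, let $\log^*N$ be the least $k\ge1$ for which the $k$-fold iterate of the exponential function, applied to $1$, exceeds $N$.

The proof below borrows three ideas. Grouping the occurrences of a symbol into clusters of fixed size is taken from Nivasch (2010, Lemma 4.1). Identifying a cluster by a tuple of separating points is the idea of stabbing interval chains (Alon et al. 2008), whose relation to Davenport-Schinzel sequences is developed by Geneson (2015). Bands of levels with tower-like growth come from the analysis of set merging by Hopcroft and Ullman (1973). What we add is a direct choice of the separating points along one branch of a tree. It is economical enough that Lemma 2(a) can replace the induction on $R$.

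PROPOSITION 1. *For fixed $R$, an $R$-string on $m$ symbols has length*

$$O\big(m(1+\log\log^*m)^{2R}\big)=O(m\log^*m).$$

PROOF. Let $N$ be the length and $M=\log^*N$. Define the constants $\beta=3^{4R}$ and $K=\beta^{R^2}$. Let $v$ be the least power of $3$ such that

$$v\ge2^{R+4}RK\qquad\text{and}\qquad3^v\ge M.\tag{4}$$

Put $u_0=\log_3v$ and $u_{i+1}=3^{u_i}$. Then

$$u_1=v,\qquad u_2\ge M,\qquad u_M>N,\qquad\beta^{u_i}=u_{i+1}^{4R}.$$

For each $h$, divide the string from the left into *blocks of level $h$*, of length $\beta^h$; the last one may be shorter. A block of level $h+1$ consists of at most $\beta$ blocks of level $h$. At level $u_M$ the whole string is one block.

*(i) Forming groups.* In each block of level $u_0$, mark one occurrence of every symbol present. Such a block is an $R$-string of some length $L\le v^{4R}$. By Lemma 2(a), it receives at least $\sqrt{L/R}\ge L/(Rv^{2R})$ marks.

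Divide the marks of each symbol, from left to right, into *groups* of $K$, leaving fewer than $K$ over. If $\Gamma$ is the total number of groups, counting the marks gives

$$\frac{N}{Rv^{2R}}\le Km+K\Gamma.\tag{5}$$

*(ii) Identifying a group by $R$ cuts.* Cut the string in $R$ places. The cuts *split* a group if each of the $R+1$ pieces contains one of its marks.

The same cuts cannot split two groups. If the groups had different symbols, these symbols would switch inside every piece, hence at least $R+1$ times. If they had the same symbol, one group would lie wholly to the left of the other, yet both would meet the first piece and the last.

*(iii) Choosing levels.* Fix a group. Starting from the whole string, descend repeatedly into a sub-block that contains the most marks of the group. This gives nested blocks $B_h$ for $u_0\le h\le u_M$. Let $a_h$ be the number of the group's marks in $B_h$. Then

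$$a_{u_M}=\beta^{R^2},\qquad a_{h+1}/\beta\le a_h\le a_{h+1},\qquad a_{u_0}=1,$$

the last because a symbol is marked at most once in a block of level $u_0$. Consequently there are at least $R^2$ *jumps*, that is, levels $h$ with $a_h<a_{h+1}$.

We claim that $a_h$ takes at least $R+1$ values on one of the sets

$$U_i=\{u_i,u_i+1,\ldots,u_{i+1}\}\quad(0\le i<M),\qquad U^*=\{u_1,u_2,\ldots,u_M\}.$$

If some band $[u_i,u_{i+1})$ contains $R$ jumps, take $U_i$. Otherwise more than $R$ bands contain a jump. Then $a_{u_i}<a_{u_{i+1}}$ for at least $R$ indices $i\ge1$, and we take $U^*$. Assign the group to the set chosen.

*(iv) Counting groups.* Let $U$ be one of these sets and $u_i$ its least element. Then $|U|\le u_{i+1}$; for $U^*$ this is the inequality $M\le u_2$.

For a group assigned to $U$, choose levels $h_0<\cdots<h_R$ in $U$ with $a_{h_0}<\cdots<a_{h_R}$. The group has a mark $p_0$ in $B_{h_0}$ and, for $r=1,\ldots,R$, a mark $p_r$ in $B_{h_r}\setminus B_{h_{r-1}}$. Cut the string at the end of $B_{h_{r-1}}$ that faces $p_r$. This cut separates $p_r$ from $p_0,\ldots,p_{r-1}$. The $R+1$ marks thus lie in different pieces, so the $R$ cuts split the group.

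These cuts are determined by the block $B_{u_i}$, the levels $h_0,\ldots,h_{R-1}$, and $R$ choices between left and right. Since $B_{u_i}$ misses $p_R$, we have $\beta^{u_i}<N$, so there are at most $2N/\beta^{u_i}$ blocks of this level. By (ii), the number of groups assigned to $U$ is at most

$$\frac{2N}{u_{i+1}^{4R}}\,(2u_{i+1})^R=\frac{2^{R+1}N}{u_{i+1}^{3R}}.$$

Sum over the sets, using $u_1=v$ and $u_{i+1}\ge2u_i$:

$$\Gamma\le2^{R+1}N\Big(u_2^{-3R}+\sum_{i\ge1}u_i^{-3R}\Big)\le\frac{2^{R+3}N}{v^{3R}}.$$

By (4), $K\Gamma$ is at most half the left side of (5). Hence $N\le2RKv^{2R}m$. Finally, $v=O(1+\log M)$ by (4), and $M\le\log^*(Rm^2)=O(\log^*m)$ by Lemma 2(a). □

We have made no attempt to keep the constants small. They enter only the analysis, not the algorithm. We can now prove the main result.

THEOREM 2. *Assume (C) for a fixed integer $R$, and (U).*

(a) *Algorithm GENERAL solves the dynamic program* (1).

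(b) *For $R>2$, it uses $O(n^2\log^*n)$ elementary operations and $O(n^2)$ computations of roots of difference functions.*

(c) *For $R\le2$, it uses $O(n^2)$ elementary operations and $O(n^2)$ computations of roots.*

*Within the same bounds, GENFOR finds the minimal forecast horizon or establishes that none of the nodes $1,\ldots,n$ is a forecast horizon.*

PROOF. The node $l(j)=w_{j-1}(X(j))$ minimizes $f_k(X(j))$ over $k<j$, and hence minimizes $F(k,j)$. This proves (a).

Iteration $j$ computes the roots of at most $j$ functions, which gives $O(n^2)$ roots in all. A repeated node is recognized in constant time by recording, for each node, the last iteration in which its roots were computed. Each entry of $\Omega(j-1)$ yields at most $R+1$ pieces. The remaining work in the iteration, including the test of Theorem 1, is therefore $O(R\,|\Omega(j-1)|)$.

By Lemma 1, every list is an $R$-string on at most $n+1$ symbols. Its length is $O(n\log^*n)$ by Proposition 1, and $O(n)$ for $R\le2$ by Lemma 2(b). Summing over the $n$ iterations proves (b) and (c). The last assertion follows from Theorem 1. □

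## Appendix. Difference Functions That Vanish on an Interval

We verify that "beats at $x$" is transitive. We may assume that $x$ is not a root, since the relation at a root agrees with the relation just to its right. Call a function $\varphi$ *positive at $x$* if either

1. there is $y\le x$ with $\varphi(y)>0$ and $\varphi\ge0$ on $[y,x]$; or
2. $\varphi=0$ on $(-\infty,x]$, and there is $y>x$ with $\varphi(y)>0$ and $\varphi\ge0$ on $[x,y]$.

The sum of two functions positive at $x$ is positive at $x$. If they are of the same kind, use whichever of the two points $y$ is nearer to $x$. If not, the sum agrees on $(-\infty,x]$ with the function of the first kind. The zero function is not positive at $x$, so $\varphi$ and $-\varphi$ cannot both be positive at $x$.

Now let $f_a\not\equiv f_b$, and consider the intervals into which the roots of $f_b-f_a$ divide the line. The function is nonzero somewhere in the first interval. By our placement of the roots, it is nonzero arbitrarily near the left end of every later interval. It follows that $a$ beats $b$ at $x$ exactly when $f_b-f_a$ is positive at $x$.

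Transitivity now follows from $f_c-f_a=(f_c-f_b)+(f_b-f_a)$. Nodes with identical functions compare in the same way with all other nodes, and are ordered among themselves by index. □
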